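# When IID Inputs Achieve the Capacity of an Intensity-Driven Receptor, with Applications to Calmodulin and the Acetylcholine Receptor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receptor protein can be modeled as a finite-state Markov channel in which some transition rates are proportional to the input and the output is the full receptor state. Eckford and Thomas proved that independent, identically distributed (IID) inputs achieve the capacity of this channel if only one transition is sensitive to the input. They left the question open for the acetylcholine (ACh) receptor and calmodulin (CaM). Under a mild connectivity assumption, we give necessary and sufficient conditions for IID inputs to achieve the capacity without feedback, both at a fixed time step and as the step tends to zero. We also find all transition graphs on which IID inputs are optimal for every choice of rates and time step. For the ACh and CaM parameters of Eckford and Thomas, IID inputs are strictly suboptimal at every admissible time step. For CaM the loss per second vanishes with the step, and the limiting capacity equals the IID value, about 291.6 bits/s. For ACh, the capacity lies between 330.0 and 330.4 bits/s for all sufficiently small steps.

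## I. Introduction

A cell learns about light or a chemical concentration through receptor proteins, which move at random among a few conformations. The stimulus speeds up some of these transitions, so the trajectory of the receptor is a noisy record of the stimulus. Kinetic schemes with measured rates exist for many receptors, including the nicotinic ACh receptor [1] and CaM [2]. Each scheme defines a communication channel with memory.

Few capacities are known for these channels. Thomas and Eckford showed that IID inputs are optimal for a two-state receptor [3] and, as the time step vanishes, for a population of identical, independent two-state receptors [4]. Eckford and Thomas [5] calculated the IID information rate of a general receptor. They proved that the capacity $C$ equals the IID capacity $C_{\rm iid}$ if at most one transition is sensitive to the input [5, Thm. 3]. This covers channelrhodopsin, and they asked whether $C=C_{\rm iid}$ also holds for ACh and CaM. Later work evaluated information rates for Gaussian and truncated Gaussian inputs [6].

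The proofs in [3], [5] show that IID inputs attain the *feedback* capacity, which Chen and Berger characterized for channels whose state is the previous output [7]. Further channels of this kind on which feedback does not help are given in [8], [9]. With cooperative binding, however, the feedback capacity can exceed $C_{\rm iid}$ [4]. The comparison then does not decide whether $C=C_{\rm iid}$.

This paper treats $C$ directly, for fully observed receptors with any number of sensitive transitions, under the connectivity assumption of Section II. At a fixed time step, we show that $C=C_{\rm iid}$ is equivalent to a finite linear-algebraic condition (Theorem 1). As the step vanishes, IID inputs lose nothing per second exactly when the master equation is *passive* (Theorem 2). Equality holds for all rates and steps if and only if the sensitive edges leave a single state, or no cycle mixes sensitive and insensitive edges (Theorem 3). This contains [5, Thm. 3]. Finally, we answer the question of [5] in the negative for both receptors, find the limiting capacity of CaM, and bound that of ACh within 0.4 bits/s (Theorem 4).

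Our tools have several sources. Upper bounds from a Markov test distribution on the output were developed for finite-state channels by Huleihel *et al.* [10]. Our lower bounds adapt the perturbation behind the Kuhn–Tucker conditions for memoryless channels [11, Sec. 4.5]. Passivity and quadratic storage functions come from control theory [12]. The related question of whether periodic driving of a master equation can outperform constant driving is studied in [13].

Section II describes the model, Section III gives the results, and Section IV discusses their meaning and limits. The calculations for ACh and CaM are in the appendix.

## II. Model

### A. Master equation kinetics

A receptor has $k$ states. Under an input $u(t)$, the row vector of state probabilities satisfies

$$\dot p=p\,Q(u(t)),\qquad Q(x)=A+xB. \tag{1}$$

The matrices $A$ and $B\ne0$ have nonnegative off-diagonal entries and zero row sums. Their positive entries define two disjoint sets of directed edges, called *insensitive* and *sensitive* respectively. Inputs lie in $[L,H]$, where $0\le L<H$.

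**Connectivity assumption.** Throughout, $Q(H)$ is irreducible and $Q(L)$ has exactly one closed class.

The second condition follows from the first if $L>0$. It also follows if all sensitive edges leave one state, since a shortest path to that state uses none of them.

Let $\pi_x$ be the stationary distribution of $Q(x)$. Let $a$ be the column vector with entries $a_y=-B_{yy}$, and put $\bar a(x)=\pi_xa$.

The following examples use the rates and input ranges of [5], with time in ms and concentration in μmol/ℓ.

*Example 1 (ACh).* Here $[L,H]=[0.1,10]$ and

$$Q(x)=\begin{bmatrix}
*&0.5x&0&3&0\\
0.00066&*&0.5&0&0\\
0&15&*&4&0\\
0.015&0&0.5x&*&2\\
0&0&0&0.1x&*
\end{bmatrix},$$

where the diagonal makes each row sum to zero. △

*Example 2 (Two-site receptors and CaM).* A two-site receptor has states $0,1,2$. The transition $j\to j+1$ has rate $a_jx$, and $j\to j-1$ has rate $b_j$. Thus

$$\bar a(x)=\frac{a_0(1+a_1x/b_1)}{1+a_0x/b_1+a_0a_1x^2/(b_1b_2)}. \tag{2}$$

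The nine-state rate matrix of CaM describes two such receptors, the N and C lobes, evolving independently under a common input in $[L,H]=[0.1,1]$. The constants $(a_0,a_1,b_1,b_2)$ are $(0.77,32,160,22)$ for the N lobe and $(0.084,0.025,2.6,0.0065)$ for the C lobe. △

### B. The discrete-time channel

A time step $\tau>0$ is *admissible* if $\tau|Q_{yy}(H)|<1$ for all $y$. The input alphabet is a finite subset of $[L,H]$ containing both endpoints. Given $X_j=x$, the output $Y_j$ is drawn from row $Y_{j-1}$ of

$$P(x)=I+\tau Q(x).$$

Write $W_y(\cdot\,|\,\mathbf x)$ for the law of $\mathbf Y=(Y_1,\dots,Y_n)$ given the input word $\mathbf x$ and $Y_0=y$.

Some state $y_*$ is reachable from every state under $Q(L)$. Every product of $k$ matrices $P(x)$ is therefore positive in column $y_*$, so the channel is indecomposable. By [11, Secs. 4.6 and 5.9], its capacity without feedback is

$$C=\lim_{n\to\infty}\frac1n\max_{p(\mathbf x)}I(\mathbf X;\mathbf Y\,|\,Y_0), \tag{3}$$

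where $Y_0$ is independent of $\mathbf X$ and may have any distribution. Restricting to IID inputs gives $C_{\rm iid}$. Both are in nats per step.

Since $P(x)$ is affine in $x$, the letter $x$ can be simulated by an independent random choice from $\{L,H\}$ with mean $x$. This simulation preserves the IID property. By data processing, the alphabet $\{L,H\}$ suffices for both $C$ and $C_{\rm iid}$, and we use it from now on.

## III. Capacity and IID inputs

We begin by expressing the advantage of an arbitrary input over an IID input through a single vector $\psi$ (Lemmas 1 and 2). We then treat a fixed time step (Theorem 1), the limit $\tau\to0$ (Theorem 2), the role of the transition graph (Theorem 3), and the examples (Theorem 4).

### A. Comparison with the IID rate

Let $X\in\{L,H\}$ have mean $m$, and let $\phi(x)=x\log x$ with $\phi(0)=0$. Define

$$g(m)=E\phi(X)-\phi(m),\qquad
G_y(m)=\frac1\tau\sum_{y'}\big[E\phi(P_{yy'}(X))-\phi(P_{yy'}(m))\big].$$

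Put $\iota_\tau(m)=\pi_mG(m)$. Then $C_{\rm iid}=\tau\max_m\iota_\tau(m)$ [5, Thm. 1].

The off-diagonal terms of $G_y$ add up to $a_yg$. The diagonal term $e_y=G_y-a_yg$ vanishes at $L$ and $H$, and $e_y''(m)=-\tau a_y^2/P_{yy}(m)$. With $\kappa_y=\tau a_y/P_{yy}(H)$, it follows that

$$0\le e_y\le a_y\kappa_y\frac{(H-L)^2}{8},\qquad |e_y'|\le a_y\kappa_y\frac{H-L}{2}. \tag{4}$$

We extend the notation to $\tau=0$ by setting $G=ag$. Then $\iota_0=\bar ag$ is the limiting rate of [5, Thm. 2]. Writing $c_{\rm iid}=\max\iota_0$, we obtain

$$\tau c_{\rm iid}\le C_{\rm iid}\le\tau c_{\rm iid}+O(\tau^2). \tag{5}$$

Each $\iota_\tau$ is continuous, positive on $(L,H)$ and zero at the endpoints, so its maximizers are interior.

Fix $m\in(L,H)$ and write $\pi=\pi_m$. Define $h$, up to an additive constant, and $\psi$ by

$$-Q(m)h=G(m)-\iota_\tau(m)\mathbf 1,\qquad \psi=G'(m)+Bh. \tag{6}$$

Differentiating $\pi_mQ(m)=0$ gives $\pi_m'Q(m)=-\pi B$, and hence

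$$\iota_\tau'(m)=\pi\psi. \tag{7}$$

We write $\psi^0$ for $\psi$ at $\tau=0$. By (4), $\psi=\psi^0+O(\tau)$, locally uniformly in $m$.

For a distribution $\rho$ and a word $\mathbf x\in[L,H]^n$, let $p_0=\rho$, $p_j=p_{j-1}P(x_j)$, and

$$F_\rho(\mathbf x)=\tau\sum_{j=1}^n(x_j-m)\,p_{j-1}\psi .$$

Let $R_y$ be the law of $n$ steps of the chain $P(m)$ started at $y$. This is the output law under IID inputs of mean $m$.

**Lemma 1.** *For every admissible $\tau$ and every $m\in(L,H)$,*

$$C\le\tau\iota_\tau(m)+\limsup_{n\to\infty}\frac1n\max_{\mathbf x\in\{L,H\}^n}F_\pi(\mathbf x). \tag{8}$$

*If $\mu$ is a distribution on $\{L,H\}^n$ and $\rho$ is stationary for $E_\mu[P(X_1)\cdots P(X_n)]$, then*

$$nC\ge n\tau\iota_\tau(m)+E_\mu F_\rho(\mathbf X)-\max_y\chi^2(\mu W_y\,\|\,R_y). \tag{9}$$

*Proof.* For $x\in\{L,H\}$, differentiating the definition of $G_y$ shows that the divergence between row $y$ of $P(x)$ and row $y$ of $P(m)$ is $\tau[G_y(m)+(x-m)G_y'(m)]$. By (6), the vector of these divergences is

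$$\tau\iota_\tau(m)\mathbf 1+\tau(x-m)\psi+h-P(x)h.$$

The chain rule now gives

$$\sum_y\rho_yD\big(W_y(\cdot|\mathbf x)\,\|\,R_y\big)=n\tau\iota_\tau(m)+F_\rho(\mathbf x)+(p_0-p_n)h. \tag{10}$$

For any input law $\mu$, we also have

$$I(\mathbf X;\mathbf Y|Y_0=y)=E_\mu D\big(W_y(\cdot|\mathbf X)\,\|\,R_y\big)-D(\mu W_y\,\|\,R_y).$$

Dropping the last term and taking $\rho=\pi$ proves (8).

For (9), start from $Y_0\sim\rho$ and send independent blocks with law $\mu$. Each block starts in a state with law $\rho$, independent of that block's input. Each therefore contributes $\sum_y\rho_yI(\mathbf X;\mathbf Y|Y_0=y)$ to the mutual information in (3). The last term of (10) has mean zero by stationarity, and $D\le\chi^2$. ∎

We will use the estimate

$$\max_y\sum_{y':\,B_{yy'}\ne0}\frac{B_{yy'}^2}{P_{yy'}(m)}=O(1/\tau), \tag{11}$$

which holds as $\tau\to0$, locally uniformly in $m\in(L,H)$.

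**Lemma 2.** *For each $\mathbf u\in[L,H]^n$ there is a constant $K$ such that, for $0\le\epsilon\le1$,*

$$nC\ge n\tau\iota_\tau(m)+\epsilon F_\pi(\mathbf u)-K\epsilon^2 .$$

*If $m$ is fixed, $\tau\to0$ and $n\tau\to T\in(0,\infty)$, then $K$ stays bounded, uniformly in $\mathbf u$.*

*Proof.* Let $\mu_0$ be IID with mean $m$, and let $\mu_1$ have independent letters with means $u_j$. Apply (9) to $\mu=(1-\epsilon)\mu_0+\epsilon\mu_1$. Since $F_\rho$ is affine in each letter, $E_\mu F_\rho=\epsilon F_\rho(\mathbf u)$. Stationarity gives

$$(\rho-\pi)\big(I-P(m)^n\big)=\epsilon\rho\big(P(u_1)\cdots P(u_n)-P(m)^n\big).$$

The matrix $I-P(m)^n$ is invertible on zero-sum row vectors, and so is its limit $I-e^{TQ(m)}$. Hence

$$|F_\rho(\mathbf u)-F_\pi(\mathbf u)|\le n\tau H\|\psi\|_\infty\|\rho-\pi\|_1=O(\epsilon).$$

Finally, $\chi^2(\mu W_y\|R_y)=\epsilon^2\chi^2(\mu_1W_y\|R_y)$, and by (11),

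$$1+\chi^2(\mu_1W_y\|R_y)\le\prod_{j=1}^n\max_{y'}\sum_{y''}\frac{P_{y'y''}(u_j)^2}{P_{y'y''}(m)}=(1+O(\tau))^n .$$

The sums run over the support of $P(m)$, which contains that of $P(u_j)$. All these bounds are uniform in the stated limit. ∎

### B. A fixed time step

Let $\mathcal R$ be the smallest space of row vectors that contains $\pi$ and is closed under right multiplication by $A$ and $B$.

**Theorem 1.** *Let $\tau$ be admissible and let $m$ maximize $\iota_\tau$. Then*

$$C=C_{\rm iid}\quad\Longleftrightarrow\quad r\psi=0\ \text{ for every }r\in\mathcal R .$$

*Proof.* The triples $I,A,B$ and $I,P(L),P(H)$ have the same linear span. So $\mathcal R$ is spanned by the vectors $\pi P(x_1)\cdots P(x_j)$ with $j\ge0$ and $x_i\in\{L,H\}$. The span of the words of length at most $j$ grows strictly with $j$ until it stabilizes, so $j\le k-1$ suffices.

If $\psi$ annihilates $\mathcal R$, then $F_\pi\equiv0$, and (8) gives $C\le C_{\rm iid}$.

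Otherwise $\pi P(x_1)\cdots P(x_{n-1})\psi\ne0$ for some word with $n\le k$. Changing $x_n$ then changes $F_\pi$, so $F_\pi$ is not constant on $\{L,H\}^n$. It has mean zero under the IID law, which has full support. Thus $F_\pi(\mathbf u)>0$ for some $\mathbf u$. Lemma 2 with small $\epsilon$ gives $C>C_{\rm iid}$. ∎

### C. Limit as $\tau\to0$

For a piecewise constant input $u:[0,T]\to[L,H]$, solve (1) from $p(0)=\pi_m$ and set

$$\mathcal F(u)=\int_0^T(u(t)-m)\,p(t)\psi^0\,dt.$$

We call the receptor *passive at* $m$ if $\mathcal F(u)\le0$ for all $T$ and $u$. This is the usual notion of passivity from equilibrium, for the system (1) with input $u-m$ and output $-p\psi^0$. The receptor is *passive* if it is passive at some $m\in(L,H)$.

**Lemma 3.** *Fix $m\in(L,H)$. If there are constants $\Gamma$ and $K$ with $\mathcal F(u)\le\Gamma T+K$ for all $T$ and $u$, then*

$$C\le\tau\big(\iota_0(m)+\Gamma\big)+O(\tau^2).$$

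*Proof.* Given $\mathbf x$, let $u=x_j$ on $[(j-1)\tau,j\tau)$, and start both evolutions at $\pi$. Then

$$p_j-p(j\tau)=\sum_{i\le j}p_{i-1}\big(P(x_i)-e^{\tau Q(x_i)}\big)e^{\tau Q(x_{i+1})}\cdots e^{\tau Q(x_j)} .$$

Each summand is a zero-sum vector of size $O(\tau^2)$, propagated by (1).

In one unit of time, the continuous-time chain moves from any state to $y_*$ with probability bounded below uniformly in $u$. Indeed, its jump rates are at least those of $Q(L)$, and its exit rates are at most those of $Q(H)$. Zero-sum vectors therefore decay exponentially under (1), uniformly in $u$.

It follows that $p_j-p(j\tau)=O(\tau)$ uniformly in $j$ and $\mathbf x$. Hence $F_\pi(\mathbf x)=\mathcal F(u)+O(n\tau^2)$. Now apply (8) and (4). ∎

**Theorem 2.** *As $\tau\to0$, we have $(C-C_{\rm iid})/\tau\to0$ if and only if the receptor is passive. More precisely:*

1. *If it is passive at $m$, then $m$ is the unique maximizer of $\iota_0$, and $C=\tau c_{\rm iid}+O(\tau^2)$.*
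2. *If it is not passive, then $\liminf(C-C_{\rm iid})/\tau>0$.*
3. *If $\pi B\psi^0\ne0$ at every maximizer of $\iota_0$, then $\liminf(C-C_{\rm iid})/\tau^2>0$.*

*Proof.* 1) Hold the input at a constant $x\in(L,H)$ and let $T\to\infty$. Passivity gives $(x-m)\pi_x\psi^0\le0$. Since $(x-m)\pi_xB=-\pi_xQ(m)$, equation (6) turns this into

$$\bar a(x)\big[g(m)+(x-m)g'(m)\big]\le\iota_0(m). \tag{12}$$

The function $g$ is strictly concave, so $\iota_0(x)<\iota_0(m)$ for $x\ne m$. The estimate for $C$ follows from (5) and Lemma 3 with $\Gamma=0$.

2) Let $m$ maximize $\iota_0$, and choose $u$ with $\mathcal F(u)>0$. Put $n=\lfloor T/\tau\rfloor$ and $u_j=u(j\tau)$. By convergence of Euler's method, $F_\pi(\mathbf u)\to\mathcal F(u)$. Lemma 2 and (5) give

$$T\liminf_{\tau\to0}\frac{C-C_{\rm iid}}{\tau}\ge\epsilon\mathcal F(u)-K\epsilon^2,$$

which is positive for small $\epsilon>0$.

3) Take a sequence $\tau\to0$ realizing the lower limit, and let $m=m_\tau$ maximize $\iota_\tau$. After passing to a subsequence, $m_\tau$ converges to a maximizer of $\iota_0$.

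Let $\mu_0$ be the IID law on two letters, and let $\sigma^2$ be the variance of one letter. For small fixed $|\epsilon|$, put

$$\mu(x_1,x_2)=\mu_0(x_1,x_2)\big[1+\epsilon\sigma^{-4}(x_1-m)(x_2-m)\big].$$

Both letters have mean $m$, and their covariance is $\epsilon$. Therefore

$$E_\mu F_\rho=\epsilon\tau^2\rho B\psi,\qquad (\mu W_y-R_y)(y_1,y_2)=\epsilon\tau^2B_{yy_1}B_{y_1y_2}.$$

By (11), the $\chi^2$ term in (9) is at most $K\epsilon^2\tau^2$. Stationarity reads $\rho\,[2Q(m)+\tau Q(m)^2+\epsilon\tau B^2]=0$, so $\rho-\pi\to0$. Thus

$$2(C-C_{\rm iid})/\tau^2\ge\epsilon\,\pi B\psi^0-K\epsilon^2-o(1),$$

with $\pi B\psi^0$ evaluated at the limiting maximizer. Choose $\epsilon$ small and of the same sign as this number. ∎

Passivity can be verified with a storage function. Put $z=p-\pi$, $v=u-m$, and $V=\frac12zMz^{\mathsf T}$ for a symmetric matrix $M$. Since $\dot z=zQ(u)+v\pi B$,

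$$v\,p\psi^0+\dot V=v\,\pi\psi^0+v\,z\big[\psi^0+M(\pi B)^{\mathsf T}\big]+zQ(u)Mz^{\mathsf T}. \tag{13}$$

The right side is affine in $u$. Suppose it is at most $\Gamma$ for $u\in\{L,H\}$ and all zero-sum $z$. Integrating gives $\mathcal F(u)\le\Gamma T-V(T)$, and Lemma 3 applies because $V$ is bounded. If also $\Gamma=0$ and $V\ge0$, the receptor is passive.

### D. Transition graphs on which IID inputs are always optimal

**Theorem 3.** *Fix $L$, $H$, and a transition graph with edges marked sensitive or insensitive, satisfying the assumptions of Section II. Consider the conditions:*

- *(i) all sensitive edges leave the same state;*
- *(ii) no simple directed cycle contains edges of both kinds.*

*If (i) or (ii) holds, then $C=C_{\rm iid}$ for all positive rate constants and all admissible $\tau$. If neither holds, then for Lebesgue-almost every choice of rate constants,*

$$\liminf_{\tau\to0}\,(C-C_{\rm iid})/\tau^2>0.$$

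*Proof.* At a maximizer of $\iota_\tau$, (7) gives $\pi\psi=0$. Under (i), $\psi$ has at most one nonzero entry, so $\psi=0$.

Under (ii), write the stationary flux as a nonnegative combination of simple cycles. Its sensitive part is then a circulation, which means $\pi B=0$. Hence $\pi A=0$ too, and $\mathcal R$ is spanned by $\pi$. In both cases Theorem 1 gives $C=C_{\rm iid}$.

Now suppose neither condition holds. For $x>0$, let $-Q(x)\eta=a-\bar a(x)\mathbf 1$, and define

$$\Theta(A,B,x)=\pi_xB\Big(B\eta-\frac{\pi_xB\eta}{\bar a(x)}\,a\Big).$$

This is a rational function of $x$ and the rates. At a critical point $m$ of $\iota_0$, equations (6) and (7) give $\pi B\psi^0=g(m)\Theta(A,B,m)$. By Theorem 2, it suffices to show that for almost all rates, $\Theta$ vanishes at no critical point.

*Step 1: $\Theta(A,B,1)$ is not identically zero.* Choose a circulation that is positive on every edge and whose sensitive part is not a circulation. This is possible by adding a mixed cycle if necessary. Let $\Phi$ and $S$ be the matrices of the circulation and of its sensitive part, with diagonals chosen to give zero row sums. Put

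$$f_y=-S_{yy},\qquad J=\sum_yf_y,\qquad d=\mathbf 1^{\mathsf T}S\ne0 .$$

For any positive probability vector $\rho$, the choice $Q(1)=\operatorname{diag}(\rho)^{-1}\Phi$, $B=\operatorname{diag}(\rho)^{-1}S$ defines a receptor on the given graph. Its stationary distribution at $x=1$ is $\rho$, and

$$\Theta=\sum_y\frac{d_yw_y(\rho)}{\rho_y},\qquad w=\Big(S-\frac{fd}{J}\Big)\eta,\qquad -\Phi\eta=f-J\rho^{\mathsf T}.$$

The last equation defines an affine bijection from the hyperplane $\rho\mathbf 1=1$ onto the vectors $\eta$ modulo constants. The matrix $S-fd/J$ annihilates constants.

Since $d\mathbf 1=0$, there is a state $y$ with $d_y<0$. We have $d_y\ge-f_y$, so $f_y>0$. Also $f_y<J$, because (i) fails. The $(y,y)$ entry of $S-fd/J$ is therefore $-f_y(1+d_y/J)\ne0$, and $w_y$ is a nonzero affine function on the hyperplane.

This function vanishes at $\rho=f^{\mathsf T}/J$, where $\rho_y>0$, so it is not a multiple of $\rho_y$. Consequently it is nonzero at some probability vector whose only zero coordinate is $y$. As $\rho$ approaches that vector, $|\Theta|\to\infty$.

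*Step 2: critical points avoid the zeros of $\Theta$.* By Step 1, for almost every $(A,B)$ the function $\Theta(A,B,\cdot)$ has finitely many positive zeros $x_1,\dots,x_s$. Fix such a pair and consider the receptors $(A,\lambda B)$ with $\lambda>0$. Their limiting IID rate is $\lambda\bar a(\lambda m)g(m)$, and $\Theta(A,\lambda B,m)=\lambda^3\Theta(A,B,\lambda m)$. A critical point at which $\Theta$ vanishes must therefore satisfy, for some $j$,

$$\lambda m=x_j,\qquad \frac{mg'(m)}{g(m)}=-\frac{x_j\bar a'(x_j)}{\bar a(x_j)} .$$

The function $mg'(m)/g(m)$ is analytic on $(L,H)$. It is nonconstant, since it tends to $-\infty$ at $H$. So only countably many $m$, and hence only countably many $\lambda$, can occur.

The set of exceptional rates is a projection of a $\sigma$-compact set of triples $(A,B,m)$, so it is measurable. Scaling $B$ preserves null sets, and Fubini's theorem shows that the exceptional set has measure zero. ∎

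### E. Examples

*Example 3 (Negative cooperativity).* For a two-site receptor, polynomial division in (2) gives

$$\frac1{\bar a(x)}=(\text{affine function of }x)+\frac{a_1/a_0+b_1/b_2-1}{a_1(1+a_1x/b_1)}.$$

Two identical, independent sites have $a_1/a_0+b_1/b_2=1$. If this sum is less than 1, then $1/\bar a$ is strictly concave. But passivity would imply, by (12), that $1/\bar a$ lies above a line touching it at the interior point $m$. Such a receptor is therefore not passive, whatever the input range. Correlated inputs beat IID inputs by a positive number of bits per second, even as $\tau\to0$. △

**Theorem 4.** *For the receptors of Examples 1 and 2, with the rates and input ranges given there:*

1. *Both ACh and CaM have $C>C_{\rm iid}$ at every admissible $\tau$.*
2. *CaM is passive. As $\tau\to0$, the gap $C-C_{\rm iid}$ lies between two positive multiples of $\tau^2$, and*
$$\lim_{\tau\to0}\frac C\tau=\max_m\big(\bar a_{\rm N}(m)+\bar a_{\rm C}(m)\big)g(m)\approx291.6\ \text{bits/s},$$
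*where $\bar a_{\rm N}$ and $\bar a_{\rm C}$ are given by (2).*
3. *For ACh, $C/\tau$ lies between $330.0$ and $330.4$ bits/s for all sufficiently small $\tau$.*

*Proof.* See the appendix. ∎

## IV. Discussion

The gap $C-C_{\rm iid}$ can be zero, as for channelrhodopsin; of order $\tau^2$, as for CaM; or of order $\tau$, as in Example 3. The middle case reflects the difference between our two criteria. At a fixed step, $F_\pi$ has mean zero under IID inputs, so it can be nonpositive only by vanishing identically. In the limit, rapid IID fluctuations average to the constant input $m$, and the inequality $\mathcal F\le0$ is enough.

The capacity of CaM could not have been obtained from the feedback bound. A transmitter that sees the state $y$ can use the mean $m+\epsilon\psi_y$ there. The calculation behind (7) shows that the resulting rate has derivative $\sum_y\pi(y)\psi_y^2$ at $\epsilon=0$. For CaM we have $\psi^0\ne0$, so feedback keeps a positive advantage per second in the limit.

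Some questions remain. We have not decided whether ACh is passive, so its limiting capacity is bounded here rather than determined. For receptors that are not passive, we prove a gap but do not give the capacity. We have also assumed that the full state is observed. If the cell sees only a function of the state, such as whether a channel is open, our upper bounds still hold by data processing, but the lower bounds need not.

## Appendix: Proof of Theorem 4

Rates are per ms. Decimal values are rounded evaluations of the stated formulas. For ACh and CaM respectively,

$$g(m)=2.349102\,m-0.465169-m\log m,\qquad g(m)=0.255843\,(m-1)-m\log m .$$

Direct evaluation gives $\iota_0(1.858)=0.228767$ for ACh and $\iota_0(0.49)=0.202143$ for CaM.

### A. Strict inequality at every time step

We first show that $\mathcal R$ is the whole space. Let $\delta_y$ be the unit row vector at $y$. In both receptors, $\pi e^{tA}$ converges to the unit vector of the unbound state, which therefore lies in $\mathcal R$.

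For ACh this vector is $\delta_5$. The vectors $\delta_5B$, $\delta_4B$, $\delta_4A$, $\delta_3A$ then yield $\delta_4,\delta_3,\delta_1,\delta_2$ in turn.

For CaM, write $jl$ for the state with $j$ ions on the N lobe and $l$ on the C lobe. In each lobe, $\delta_0$ is a cyclic vector for the binding matrix, whose eigenvalues are $-a_0,-a_1,0$. The nine sums of one eigenvalue from each lobe are distinct. Hence $\delta_{00}$ is cyclic for $B$.

By Theorem 1, it remains to rule out $\psi=0$ at a maximizer $m$. Put

$$\iota=\iota_\tau(m),\qquad \gamma_y=G_y'(m)/a_y\ \ (a_y>0),\qquad \ell_y=G_y(m)-mG_y'(m).$$

If $\psi=0$, then (6) becomes

$$(Bh)_y=-G_y'(m),\qquad (Ah)_y=\iota-\ell_y. \tag{14}$$

*ACh.* Here $\iota>0.228$ and $1/\tau>19$. So $\kappa_1,\kappa_4<1/22$ and $\kappa_5<1/180$.

The first equation of (14) gives $h_1-h_2=\gamma_1$ and $h_4-h_3=\gamma_4$. The second, at states 2 and 3, gives

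$$0.00066\gamma_1+0.5(h_3-h_2)=\iota,\qquad 15(h_2-h_3)+4\gamma_4=\iota .$$

Thus $0.0198\gamma_1+4\gamma_4=31\iota>7.06$. By (4), $\gamma_1,\gamma_4\le g'(m)+0.225$. Hence $g'(m)>1.5$, which forces $m<1$. At state 5, (14) and (4) now give

$$\iota=\ell_5\le0.1\Big(0.535+\frac{12.26+4.95}{180}\Big)<0.07,$$

a contradiction.

*CaM.* Here $\iota>0.2$ and $1/\tau>194.625$. The states $00,01,02,20,21$ have $a_y\le0.854$ and exit rate at most $24.625$, so $\kappa_y<0.00503$. For these states, (4) gives

$$|\gamma_y-g'(m)|<0.0023,\qquad -0.0023<\ell_y/a_y-\big(g(m)-mg'(m)\big)<0.0028 .$$

In particular, $|\gamma_y|<1.57$ and $|\ell_{21}|<0.02$.

The second equation of (14) at $00$ gives $\ell_{00}=\iota$. At $02$ it gives

$$0.0065\,(h_{01}-h_{02})=\iota-\ell_{02}\ge\iota-0.77\Big(\frac{\iota}{0.854}+0.0051\Big).$$

Hence $h_{01}-h_{02}>2.3$.

On the other hand, the first equation of (14) gives $h_{21}-h_{22}=\gamma_{21}$, $h_{20}-h_{21}=\gamma_{20}$ and $h_{02}-h_{12}=\gamma_{02}$. The second, at $22$ and $21$, then reads

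$$22(h_{12}-h_{22})+0.0065\gamma_{21}=\iota,\qquad 22(h_{11}-h_{21})+2.6\gamma_{20}=\iota-\ell_{21}.$$

Subtracting,

$$h_{11}-h_{02}=\gamma_{21}-\gamma_{02}+\frac{0.0065\gamma_{21}-2.6\gamma_{20}-\ell_{21}}{22}<0.2 .$$

The first equation at $01$ now gives

$$h_{01}-h_{02}=\gamma_{01}+\frac{0.77}{0.795}(h_{11}-h_{02})<1.8,$$

a contradiction. This proves part 1.

### B. Passivity of CaM

The derivative of $\log\iota_0$ is $0.0029$ at $0.49$ and $-0.0065$ at $0.491$. Let $m$ be a critical point between these values. Then $\pi\psi^0=0$, and $\lambda:=g'(m)/g(m)$ lies in $(-0.15,-0.14)$.

At $\tau=0$, the vectors $a$, $h$ and $\psi^0$ are each a sum of one function of the N lobe and one of the C lobe. Solving (6) within a lobe, its contribution to $\psi^0$ is $g(m)(\xi_0,\xi_1,0)^{\mathsf T}$, where

$$\xi_0=a_0\lambda+\frac{\bar a-a_0}{m},\qquad \xi_1=a_1\Big(\lambda-\frac{\bar a}{b_2}\Big)$$

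and $\bar a$ is that lobe's value of (2) at $m$. Each lobe's marginal obeys its own master equation. It therefore suffices to find, for each lobe, a form $V\ge0$ for which the middle term on the right of (13) vanishes and the last term is nonpositive.

Use the coordinates $(z_1,z_2)$, with $z_0=-z_1-z_2$. Define

$$\omega=\frac{\xi_0}{\xi_0-\xi_1},\qquad \theta=\frac{a_1m}{b_1-a_1m}.$$

In these coordinates, the lobe's vector $\pi B$ is $\beta(1,\theta)$ with $\beta>0$. Its contribution to $z\psi^0$ is $-g(m)(\xi_0-\xi_1)(z_1+\omega z_2)$. The parameters lie in the following intervals; the last column defines a weight $\nu$.

| Lobe | $\bar a$ | $\xi_0$ | $\xi_1$ | $\omega$ | $\theta$ | $\nu$ |
|---|---|---|---|---|---|---|
| N | (0.842, 0.843) | (0.03, 0.05) | (−6.1, −5.7) | (0, 0.01) | (0.108, 0.109) | 1 |
| C | (0.0806, 0.0808) | (−0.02, −0.018) | (−0.32, −0.31) | (−0.07, −0.05) | (0.004, 0.005) | 4 |

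Put

$$M_0=\begin{bmatrix}1&\alpha\\ \alpha&\nu\end{bmatrix},\qquad \alpha=\frac{\omega-\nu\theta}{1-\omega\theta}.$$

In both lobes $-0.11<\alpha<0$, so $M_0$ is positive definite. Also $M_0(1,\theta)^{\mathsf T}=(1+\alpha\theta)(1,\omega)^{\mathsf T}$. A positive multiple of $M_0$ therefore cancels the middle term of (13) exactly.

The last term of (13) is then a positive multiple of $-(d_1z_1^2+d_{12}z_1z_2+d_2z_2^2)$. With $s=(a_0+a_1)u+b_1$, the coefficients are

$$d_1=s-\alpha a_1u,\qquad d_2=\nu b_2-\alpha(b_2-a_0u),\qquad d_{12}=\alpha(s+b_2)-(b_2-a_0u+\nu a_1u).$$

For $u\in[0.1,1]$ they satisfy:

- N lobe: $d_1\ge160$, $d_2\ge22$, $|d_{12}|\le77$;
- C lobe: $d_1\ge2.6$, $d_2\ge0.017$, $|d_{12}|\le0.33$.

In each case $d_{12}^2<4d_1d_2$, so CaM is passive at $m$.

By Theorem 2, $m$ is the unique maximizer of $\iota_0$, and $C/\tau\to\iota_0(m)$. Numerically, $m\approx0.4903$ and $\iota_0(m)\approx0.20214$ nats/ms, or $291.6$ bits/s. Moreover,

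$$\pi B\psi^0=-g(m)\sum_{\rm lobes}\beta(\xi_0-\xi_1)(1+\omega\theta)<0.$$

Parts 1 and 3 of Theorem 2, together with (5), give the two bounds on the gap. This proves part 2.

### C. Bounds for ACh

Take $m=1.858$. The lower bound follows from (5), since $\iota_0(m)$ equals $330.04$ bits/s. Solving $\pi Q(m)=0$ and (6) gives

$$\pi=(0.0002630,\ 0.3673208,\ 0.0122439,\ 0.0527166,\ 0.5674557),$$

$$\psi^0=(-0.627759,\ 0,\ 0,\ -0.516757,\ 0.0481612)^{\mathsf T},$$

and $-7.8\times10^{-5}<\pi\psi^0<-7.7\times10^{-5}$.

Eliminate $z_2$, and use the coordinates $\zeta=(z_1,z_3,z_4,z_5)^{\mathsf T}$. Then $\dot\zeta=-N_u\zeta+v\beta$, where $\beta$ lists the corresponding entries of $\pi B$ and

$$N_u=\begin{bmatrix}
3.00066+0.5u&0.00066&-0.01434&0.00066\\
0.5&19.5&0.5-0.5u&0.5\\
-3&-4&2.015+0.5u&-0.1u\\
0&0&-2&0.1u
\end{bmatrix}.$$

Choose $V=\frac12\zeta^{\mathsf T}M\zeta$ with

$$M=\begin{bmatrix}
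1000&0&24&0\\
0&2.8&-0.4&0.26\\
24&-0.4&17.4&0.9\\
0&0.26&0.9&1.43
\end{bmatrix}.$$

The right side of (13) becomes $v\,\pi\psi^0+v\,r^{\mathsf T}\zeta-\zeta^{\mathsf T}D_u\zeta$. Here $D_u=\frac12(MN_u+N_u^{\mathsf T}M)$, and

$$r=M\beta+(\psi_1^0,\psi_3^0,\psi_4^0,\psi_5^0)^{\mathsf T}=(-0.02995,\ 0.046895,\ -0.052789,\ 0.001217)^{\mathsf T}.$$

Gaussian elimination gives the following values.

| $u$ | Pivots of $D_u$ | $r^{\mathsf T}D_u^{-1}r$ |
|---|---|---|
| $0.1$ | 2978.66, 55.478, 6.904, 0.0782 | $1.16\times10^{-4}$ |
| $10$ | 7928.66, 55.929, 81.498, 0.2061 | $4.85\times10^{-5}$ |

Both matrices are positive definite. Completing the square bounds (13) by $v\,\pi\psi^0+\frac14v^2r^{\mathsf T}D_u^{-1}r$. At $u=0.1$ and $u=10$ respectively, this is less than

$$1.758\,(7.8\times10^{-5})+\tfrac14(1.758)^2(1.2\times10^{-4})<2.3\times10^{-4},$$

$$-8.142\,(7.7\times10^{-5})+\tfrac14(8.142)^2(5\times10^{-5})<2.3\times10^{-4}.$$

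Lemma 3 with $\Gamma=2.3\times10^{-4}$ gives $\limsup_{\tau\to0}C/\tau<0.2290$ nats/ms, which is less than $330.4$ bits/s. This proves part 3. ∎
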